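\documentclass[11pt,oneside,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\mathsf d}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Carleman estimates on staircase domains]{Discrete Carleman estimates on staircase domains and application to controllability}
\author{Claude}
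\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove global Carleman estimates for finite-difference operators with Dirichlet conditions on staircase approximations of non-rectangular domains. The large parameter may reach $\varepsilon/h$, as on a box. The diffusion matrix is diagonal and Lipschitz. The domain is Lipschitz and satisfies a one-sided condition which holds for $C^1$ domains, convex domains and Lipschitz polyhedra in any dimension $d\geq2$. Within distance $O(h)$ of the boundary, the set of nodes is arbitrary. The main tool is a discrete Rellich inequality, obtained by comparing the centered multiplier with an average of inward translations. We deduce the discrete Lebeau--Robbiano spectral inequality for eigenvalues up to $\varepsilon/h^2$. For the implicit Euler scheme with a bounded time-dependent potential and small $h$, $\dt$, we obtain uniformly bounded controls with a final state of size $\exp(-cT/(h^2+\dt))$. The spectral range has the optimal order, and so does the last exponent, over this class of domains, when $\dt\leq h^2$.
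\end{abstract}
\maketitle

\section{Introduction}
Let $d\geq2$ and $T>0$, let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, and let $\omega\subset\Omega$ be open and nonempty. We are concerned with finite-difference approximations of the controlled equation
\begin{equation}\label{eq:cont}
\begin{cases}
\partial_ty-\sum_{i=1}^d\partial_i(\gamma_i\partial_iy)+ay=1_\omega f&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
The null controllability of the heat equation on smooth domains goes back to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. It was extended to locally star-shaped Lipschitz domains in \cite{AEWZ}.

Discretization can destroy this property. Kavian's example, reported in \cite{Z}, is the grid function
\begin{equation}\label{eq:kavian}
e(ih,jh)=(-1)^i\ \text{ if }i=j,\qquad e(ih,jh)=0\ \text{ if }i\ne j.
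\end{equation}
It satisfies $-\Delta_he=4h^{-2}e$ for the five-point Dirichlet Laplacian of the unit square, and it is invisible from any set that misses the diagonal. One therefore asks for $\phi$-null controllability: the controls stay bounded, and the final state has size $\sqrt\phi$, where $\phi$ tends rapidly to zero with the discretization parameters \cite{B}.

On boxes this question is well studied. Boyer, Hubert and Le Rousseau \cite{BHLR} proved elliptic Carleman estimates with large parameter $s\leq\varepsilon/h$. They deduced a spectral inequality for eigenvalues up to $\varepsilon/h^2$ and, for time-independent coefficients, final states of size $e^{-c/h^2}$; see \cite{BHLR2} for time discretizations. Time-dependent potentials were treated in \cite{BLR}, and fully discrete one-dimensional problems in \cite{GH,LMPZ}. Our starting point is the work of P\'erez \cite{P}. It expands difference operators acting on Carleman weights in any dimension and obtains, on a box, $\phi=\exp(-C/h^{\min\{\mu/4,1\}})$ when $\dt\leq T^{-2}h^\mu$. Related results concern Carleman estimates for the discrete Calder\'on problem \cite{EG} and controllability on the whole lattice \cite{BJW}. Recently, L\"u and Wang \cite{LW1,LW2} developed principles that transfer continuous Carleman estimates to discrete schemes.

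When $\Omega$ is a disc, or a polygon with a slanted side, the grid sees a staircase. We are not aware of a Dirichlet Carleman estimate in the range $s\leq\varepsilon/h$ for such domains. The difficulty is already visible for the five-point Laplacian. The Carleman computation uses a centered approximation of a multiplier $b\cdot\nabla$, with $b$ pointing inward. On a box, each boundary node has one interior neighbor and contributes a square. At a step of a staircase, a boundary node has two interior neighbors, with values $v_1$ and $v_2$, and at leading order it contributes a positive multiple of
\begin{equation}\label{eq:indef}
(v_1+v_2)(b_1v_1+b_2v_2).
\end{equation}
This form is indefinite unless $b_1=b_2$, and such nodes make up a fixed proportion of the boundary. Treating the consistency error as a source in the continuous estimate does not give the full range either. That error has size $h^2s^4$ at frequency $s$, and it exceeds the gain $s^{3/2}$ once $s\gg h^{-4/5}$.

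We show that the \emph{sum} of the boundary contributions is positive, up to an error which can be absorbed when $sh$ is small.

\subsection{Discrete setting and main results}
Let $\nu$ be the outward unit normal of $\Omega$, defined almost everywhere on $\partial\Omega$. Our geometric assumption is
\begin{equation}\label{eq:H}
\operatorname*{ess\,liminf}_{\partial\Omega\ni x\to p}\frac{(x-p)\cdot\nu(x)}{|x-p|}\geq0\qquad\text{for every }p\in\partial\Omega.
\end{equation}
The quotient is nonnegative if $\Omega$ is convex. It tends to zero if $\partial\Omega$ is covered by finitely many compact pieces of $C^1$ hypersurfaces. Thus \eqref{eq:H} holds for $C^1$ domains and for Lipschitz polyhedra, with flat or curved faces and with or without reentrant corners.

Set $\dd(x):=\dist(x,\R^d\setminus\Omega)$ and fix $\kappa\geq1$. An \emph{admissible mesh} of size $h$ is a set $\M\subset h\Z^d$, together with a function $\beta:\M\to[0,\infty)$, such that
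\begin{equation}\label{eq:mesh}
\begin{gathered}
\{x\in h\Z^d:\dd(x)>\kappa h\}\subset\M\subset\{x\in h\Z^d:\dist(x,\Omega)\leq\kappa h\},\\
\beta(x)=0\quad\text{if }\dd(x)>\kappa h.
\end{gathered}
\end{equation}
No upper bound on $\beta$ is required. Functions on $\M$ are extended by zero to $h\Z^d$, which expresses the Dirichlet condition. We use the operators
\[
D_iu(x):=\frac{u(x+\frac h2e_i)-u(x-\frac h2e_i)}h,\quad
A_iu(x):=\frac{u(x+\frac h2e_i)+u(x-\frac h2e_i)}2,\quad \delta_i:=D_iA_i.
\]
The symbol $\int$ stands for $h^d$ times the sum over the lattice, possibly shifted, on which the integrand is defined. We put $\langle u,w\rangle:=\int u\overline w$ and $\|u\|^2:=\langle u,u\rangle$. A subscript, as in $\|u\|_\omega$, restricts the sum to the nodes of a set.

Let $\Gamma=\operatorname{Diag}(\gamma_1,\dots,\gamma_d)$, where the $\gamma_i$ are Lipschitz on $\R^d$ and $c_0^{-1}\leq\gamma_i\leq c_0$. Define
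\[
\cL u:=\sum_{i=1}^dD_i(\gamma_iD_iu)\ \text{ on }h\Z^d,\qquad Hu:=-\cL u+\beta u\ \text{ on }\M.
\]
The operator $H$ is symmetric and positive on functions on $\M$. For $\M=\Omega\cap h\Z^d$ and $\beta=0$ it is the plain staircase scheme. The symmetric second-order scheme of \cite{GFCK} is also included. In that scheme, an edge which leaves $x\in\M$ in a direction $\pm e_i$ and meets $\partial\Omega$ at distance $\vartheta h$ adds $\gamma_i(\vartheta^{-1}-1)h^{-2}$ to $\beta(x)$.

With $\dt=T/N$, the implicit Euler approximation of \eqref{eq:cont} is
\begin{equation}\label{eq:controlled}
\frac{y^n-y^{n-1}}{\dt}+Hy^n+a^ny^n=1_\omega f^n\quad\text{on }\M,\qquad 1\leq n\leq N.
\end{equation}
Here the $a^n$ are real functions on $\M$, and $\|a\|_\infty:=\max_{n,x}|a^n(x)|$.

\begin{theorem}\label{thm:control}
Assume \eqref{eq:H}. There are $c,C>0$, depending only on $\Omega,\omega,\Gamma,\kappa$, with the following property. Let $(\M,\beta)$ be an admissible mesh, suppose that
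\begin{equation}\label{eq:small}
h^2+\dt\leq c\big(1+T^{-1}+\|a\|_\infty^{2/3}\big)^{-2},
\end{equation}
and set
\begin{equation}\label{eq:constants}
C_{\rm obs}:=e^{C(1+T^{-1}+\|a\|_\infty^{2/3}+T\|a\|_\infty)},\qquad
\phi:=\exp\Big(-\frac{cT}{h^2+\dt}\Big).
\end{equation}
Then for every $y^0$ there is a control $f$ such that the solution of \eqref{eq:controlled} satisfies
\[
\dt\sum_{n=1}^N\|f^n\|_\omega^2\leq C_{\rm obs}\|y^0\|^2,\qquad \|y^N\|^2\leq C_{\rm obs}\,\phi\,\|y^0\|^2.
\]
\end{theorem}

The second result extends the spectral inequality of \cite{BHLR} to these domains.

\begin{theorem}\label{thm:spectral}
Assume \eqref{eq:H}. There are $\varepsilon,h_0,C>0$, depending only on $\Omega,\omega,\Gamma,\kappa$, such that for every admissible mesh with $h\leq h_0$ and every $0\leq\mu\leq\varepsilon h^{-2}$,
\begin{equation}\label{eq:spectral}
\|u\|\leq Ce^{C\sqrt\mu}\|u\|_\omega
\end{equation}
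whenever $u$ is a linear combination of eigenfunctions of $H$ with eigenvalues at most $\mu$.
\end{theorem}

\begin{remark}\label{rem:sharp}
If $\beta=0$, all eigenvalues of $H$ are at most $4dc_0h^{-2}$. Hence \eqref{eq:spectral} fails for $\mu=4dc_0h^{-2}$ as soon as one node of $\M$ lies outside $\omega$. In the setting of \eqref{eq:kavian}, with $a=0$ and $y^0=e$, every control supported off the diagonal gives
\[
\|y^N\|\geq(1+4\dt/h^2)^{-N}\|y^0\|\geq e^{-4T/h^2}\|y^0\|.
\]
For $\dt\leq h^2$, the exponent in $\phi$ is therefore optimal over our class of domains, apart from the value of $c$. For fixed $T$ and $\dt\leq T^{-2}h^\mu$, Theorem \ref{thm:control} gives the power $h^{-\min\{\mu,2\}}$ in place of the power $h^{-\min\{\mu/4,1\}}$ of \cite{P}.
\end{remark}

Section \ref{sec:rellich} contains the discrete Rellich inequality, and Section \ref{sec:weights} the expansions of the weights. In Section \ref{sec:carleman} we state the Carleman estimate, Theorem \ref{thm:carleman}, and derive the two theorems above. Section \ref{sec:remarks} discusses their scope. The Carleman estimate is proved in Section \ref{sec:proof}, with the interior computation deferred to Section \ref{sec:cross}.

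\section{A Rellich inequality on staircase domains}\label{sec:rellich}
From now on, constants never depend on $h$, $\M$ or $\beta$, and the mesh size is assumed small. Grid functions are complex valued and finitely supported. We use summation by parts, the product rule $D_i(uw)=D_iu\,A_iw+A_iu\,D_iw$, and the identity
\begin{equation}\label{eq:sum}
2\re\langle bw,\delta_jw\rangle=-\int D_jb(x+\tfrac h2e_j)\,\re\big(w(x+he_j)\overline{w(x)}\big)\qquad(b\text{ real}),
\end{equation}
which follows from a shift of the summation index. For $k=0,1,2$ and $x\in h\Z^d$, let $[v]_k(x)$ be the maximum of $|D^\alpha v(y)|$ over $|\alpha|=k$ and $|y-x|_\infty\leq2h$. The norm $\|[v]_k\|$ is comparable to $\sum_{|\alpha|=k}\|D^\alpha v\|$. The boundary layer of the mesh is
\[
\Sigma:=\{x\in h\Z^d:\dist(x,\partial\Omega)\leq(\kappa+1)h\}.
\]

\begin{lemma}\label{lem:basic}
Every grid function $w$ satisfies
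\begin{equation}\label{eq:H2}
\|[w]_2\|\leq C\big(\|\cL w\|+\|[w]_1\|\big).
\end{equation}
If $v$ is supported in $\M$, then
\begin{equation}\label{eq:trace}
\|[v]_0\|_\Sigma+h\|[v]_1\|_\Sigma\leq Ch^2\|[v]_2\|_{\{\dist(\cdot,\partial\Omega)\leq Ch\}}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\re\langle\cL w,D_j^2w\rangle=\sum_i\re\langle D_j(\gamma_iD_iw),D_jD_iw\rangle\geq c\sum_i\|D_iD_jw\|^2-C\|[w]_1\|\,\|[w]_2\|,
\]
and \eqref{eq:H2} follows on summing over $j$. By the exterior cone property, each $x\in\Sigma$ is within distance $Ch$ of a node at which $v$ and its adjacent first differences vanish. Summing differences twice along lattice paths of bounded length, we bound $[v]_0(x)+h[v]_1(x)$ by $Ch^2\max_{|y-x|\leq Ch}[v]_2(y)$. This gives \eqref{eq:trace}.
\end{proof}

In the rest of this section, $X$ is a bounded Lipschitz vector field on $\R^d$ such that
\begin{equation}\label{eq:transversal}
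X\cdot\nu\leq-c<0\quad\text{a.e. on }\partial\Omega.
\end{equation}

\begin{lemma}\label{lem:cone}
There is $\ell\in(0,1)$ such that
\[
\dd(x+tX(p))\geq\dd(x)+\ell t\qquad\text{if }x\in\overline\Omega,\quad|x-p|+\dd(x)<\ell,\quad0\leq t\leq\ell.
\]
\end{lemma}

\begin{proof}
Let $B_p:=B(p,(2+\|X\|_\infty)\ell)$. If $\ell$ is small, every constant vector $Y$ with $|Y-X(p)|\leq\ell$ satisfies $Y\cdot\nu<0$ a.e. on $\partial\Omega\cap B_p$. Then $Y\cdot\nabla1_\Omega\geq0$ in $B_p$ as a distribution. Since $\Omega$ is the interior of its closure, it follows that $y+tY\in\Omega$ for $y\in\Omega\cap B(p,\ell)$ and $0\leq t\leq\ell$. For $x\in\Omega$, let $y$ range over $B(x,\dd(x))$ and let $Y$ vary. We find $B(x+tX(p),\dd(x)+\ell t)\subset\Omega$. The case $x\in\partial\Omega$ follows by continuity.
\end{proof}

Write $\cL^p:=\sum_i\gamma_i(p)D_i^2$ and $X(p)\cdot\delta:=\sum_jX_j(p)\delta_j$. In the next proposition, $g$ plays the part of the normal derivative of $w$, regarded as a measure on the boundary.

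\begin{proposition}\label{prop:rellich}
Let $\dist(p,\partial\Omega)\leq\ell/4$. Let $w$ be supported in $\M\cap B(p,\ell/4)$, and let $g$ be supported in $\Sigma$, with $\re\langle g,w\rangle\geq0$. Then
\begin{equation}\label{eq:rellich}
\re\langle g,X(p)\cdot\delta w\rangle\geq ch\|g\|^2-Ch\|\cL^pw-g\|^2,
\end{equation}
with $c,C>0$ independent of $p$.
\end{proposition}

\begin{proof}
Fix $n_0$ with $\ell n_0>2\kappa+1+2\sqrt d$. Let $\pi_1$ be a probability measure with mean $n_0X(p)$ on the vertices of a unit lattice cube containing $n_0X(p)$. Let $\pi_2$ be the uniform probability on $\{-1,0,1\}^d$, and put $\pi_0:=\pi_1*\pi_2$. Then $\pi_0$ has mean $n_0X(p)$, and $|k-n_0X(p)|\leq2\sqrt d$ on its support. Define
\[
\Pi w(x):=\sum_{k\in\Z^d}\pi_0(k)w(x-hk),\qquad U:=\frac{I-\Pi}{n_0h}.
\]

We first check that $\Pi w$ vanishes on $\Sigma$. If $w(x)\neq0$, choose $x'\in\overline\Omega$ with $|x-x'|\leq\kappa h$. Lemma \ref{lem:cone}, applied to $x'$ with $t=n_0h$, shows that for $k$ in the support of $\pi_0$,
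\[
\dd(x+hk)\geq(\ell n_0-\kappa-2\sqrt d)h>(\kappa+1)h.
\]
Consequently
\begin{equation}\label{eq:sign}
\re\langle g,Uw\rangle=(n_0h)^{-1}\re\langle g,w\rangle\geq0.
\end{equation}

Next we compute symbols on $e^{ix\cdot\xi/h}$, $\xi\in[-\pi,\pi]^d$. The symbol of $-\cL^p$ is real and comparable to $|\xi|^2/h^2$. The symbol of $X(p)\cdot\delta$ is $ih^{-1}\sum_jX_j(p)\sin\xi_j$. The symbol $\widehat\pi_0$ of $\Pi$ satisfies
\[
\widehat\pi_0(\xi)=1-in_0X(p)\cdot\xi+O(|\xi|^2),\qquad
|\widehat\pi_0(\xi)|\leq\prod_j\frac{|1+2\cos\xi_j|}3\leq1-c|\xi|^2.
\]
Thus the symbol of $Z:=X(p)\cdot\delta-U$ has modulus at most $C|\xi|^2/h$ and real part at most $-c|\xi|^2/h$. By Plancherel's theorem,
\[
\|Zw\|\leq Ch\|\cL^pw\|,\qquad\re\langle\cL^pw,Zw\rangle\geq ch\|\cL^pw\|^2.
\]
Together with \eqref{eq:sign}, this yields
\[
\re\langle g,X(p)\cdot\delta w\rangle\geq\re\langle g,Zw\rangle\geq ch\|\cL^pw\|^2-Ch\|\cL^pw-g\|\,\|\cL^pw\|.
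\]
We conclude by Young's inequality and $\|\cL^pw\|^2\geq\frac12\|g\|^2-\|\cL^pw-g\|^2$.
\end{proof}

\begin{remark}
Inward translations serve as test functions on Lipschitz domains in Savar\'e's regularity theory \cite{S}. Differences replace derivatives in the Rellich estimates of Kenig and Shen for periodic operators \cite{KS}. Here the multiplier is imposed by the conjugated operator and is centered. What we need from \eqref{eq:rellich} is the factor $h$ in front of the negative term.
\end{remark}

\section{Conjugation by Carleman weight functions}\label{sec:weights}
Let $\psi\in C_c^\infty(\R^d;\R)$ and $\lambda,s\geq1$, with $sh\leq1$. Set
\begin{equation}\label{eq:weights}
\varphi:=e^{\lambda\psi},\quad r:=e^{s\varphi},\quad\rho:=r^{-1},\quad X:=\Gamma\nabla\psi,\quad Q:=X\cdot\nabla\psi,\quad\epsilon:=sh+s^{-1}.
\end{equation}
We write $\cO(1)$ for a quantity bounded independently of $s,h,\lambda$, and $\cO_\lambda(1)$ when the bound may depend on $\lambda$. The expansions below are of the type established in \cite{BHLR,P}. We keep the corrections in $sh$ inside the coefficients
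\[
\alpha_i:=\gamma_i\cosh(sh\partial_i\varphi),\qquad b_i:=\frac{\gamma_i}h\sinh(sh\partial_i\varphi),\qquad V:=\frac2{h^2}\sum_i(\alpha_i-\gamma_i),
\]
and define
\[
Sv:=\sum_iD_i(\alpha_iD_iv)+Vv,\qquad Bv:=2\sum_jb_j\delta_jv.
\]

\begin{lemma}\label{lem:coeff}
The following expansions hold when the right side is evaluated at $x$ and the left side at any $y$ with $|y-x|_\infty\leq2h$:
\begin{align*}
\alpha_i&=\gamma_i+\cO_\lambda(\epsilon),& D_j\alpha_i&=\cO(1)+\cO_\lambda(\epsilon),\\
b_j&=s\lambda\varphi X_j+s\cO_\lambda(\epsilon),& D_ib_j&=s\lambda^2\varphi X_j\partial_i\psi+s\lambda\varphi\cO(1)+s\cO_\lambda(\epsilon),\\
V&=s^2\lambda^2\varphi^2Q+s^2\cO_\lambda(\epsilon),& D_jV&=2s^2\lambda^3\varphi^2Q\partial_j\psi+s^2\lambda^2\varphi^2\cO(1)+s^2\cO_\lambda(\epsilon).
\end{align*}
\end{lemma}

\begin{proof}
By Taylor's formula, the functions $\alpha_i-\gamma_i$, $s^{-1}b_j-\lambda\varphi X_j$ and $s^{-2}V-\lambda^2\varphi^2Q$ are $\cO_\lambda((sh)^2)$ in $W^{1,\infty}$. Now $\nabla\varphi=\lambda\varphi\nabla\psi$, while $\gamma_i,X,Q$ are Lipschitz and independent of $\lambda$. This gives the expansions almost everywhere with derivatives in place of differences. Moving the point of evaluation of the explicit terms by $O(h)$ produces an admissible error, since $h\leq\epsilon$. Finally, differences are averages of derivatives.
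\end{proof}

\begin{lemma}\label{lem:conj}
On $h\Z^d$ we have $r\cL(\rho v)=Sv-Bv+Rv$, with $\|Rv\|\leq C_\lambda s\|v\|$. Moreover,
\begin{equation}\label{eq:rough}
|r\cL(\rho v)-\cL v|\leq C_\lambda\big(s[v]_1+s^2[v]_0\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=x\pm\frac h2e_i$. The coefficient of $v(x\pm he_i)$ in $r\cL(\rho v)(x)$ is
\[
h^{-2}\gamma_i(y)e^{\mp shD_i\varphi(y)}=h^{-2}\alpha_i(y)\mp h^{-1}b_i(x)+\cO_\lambda(s),
\]
because $D_i\varphi=\partial_i\varphi+\cO_\lambda(h^2)$ and $b_i(y)-b_i(x)=\cO_\lambda(sh)$. The coefficients of $v(x)$ in $r\cL(\rho v)$ and in $Sv$ differ by
\[
h^{-2}\sum_{i,\pm}\big((\alpha_i-\gamma_i)(y)-(\alpha_i-\gamma_i)(x)\big)=\cO_\lambda(s^2h)=\cO_\lambda(s).
\]
This proves the bound on $R$. In $r\cL(\rho v)-\cL v$, the coefficient of $v(x)$ is zero and that of $v(x\pm he_i)$ is $\mp sh^{-1}\gamma_i(x)\partial_i\varphi(x)+\cO_\lambda(s^2)$. Hence \eqref{eq:rough} holds.
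\end{proof}

\section{Carleman estimate}\label{sec:carleman}
\subsection{Weight functions}
Let $\omega_0\Subset\Omega$ be open and nonempty. We assume that $\psi\in C_c^\infty(\R^d;\R)$ satisfies
\begin{equation}\label{eq:psi}
\nabla\psi\neq0\ \text{ in }\overline\Omega\setminus\omega_0,\qquad\nu\cdot\Gamma\nabla\psi\leq-c<0\ \text{ a.e. on }\partial\Omega.
\end{equation}
The function $\psi$ need not be constant on $\partial\Omega$. Only its values near $\overline\Omega$ matter, so compact support can always be arranged by a cutoff.

\begin{lemma}\label{lem:psi}
If \eqref{eq:H} holds, then for every $\omega_0$ there is a function $\psi$ satisfying \eqref{eq:psi}.
\end{lemma}

\begin{proof}
Let $p\in\partial\Omega$. Since $\Omega$ is Lipschitz, there is a unit vector $e$ with $e\cdot\nu\leq-c$ a.e. near $p$. Put $G(y):=y\cdot\Gamma(p)^{-1}y$ and, for small $t>0$,
\[
\psi_p(x):=2G(te)-G(x-p-te).
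\]
The open set $\{\psi_p>0\}$ contains $p$ and lies in $B(p,Ct)$. At almost every boundary point of $\Omega$ in this set, \eqref{eq:H} gives
\[
\nu\cdot\Gamma\nabla\psi_p=2\nu\cdot\big(te-(x-p)\big)+O(t^2)\leq-2ct+o(t).
\]
Fix $t=t(p)$ so that the right side is negative, and cover $\partial\Omega$ by finitely many of the sets $\{\psi_p>0\}$. Let $\chi$ be smooth, zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$. By compactness, $\sum_p\chi(\psi_p)$ satisfies the second condition in \eqref{eq:psi}. In particular it has no critical point on $\partial\Omega$.

We finish as in \cite{FI}. After adding a small generic linear function, the boundary condition persists and there are only finitely many critical points in $\overline\Omega$. Composition with a diffeomorphism compactly supported in $\Omega$ moves them into $\omega_0$. This diffeomorphism can be supported in any connected open subset of $\Omega$ that contains $\omega_0$ and the critical points.
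\end{proof}

Our main estimate is stationary, with a complex spectral parameter.

\begin{theorem}\label{thm:carleman}
Let $\Omega$ be a bounded Lipschitz domain and let $\psi$ satisfy \eqref{eq:psi}. There are $\lambda,s_0\geq1$ and $\varepsilon_0,C>0$, depending only on $\Omega,\omega_0,\psi,\Gamma,\kappa$, such that
\begin{equation}\label{eq:carleman}
s^3\|ru\|^2+s\sum_i\|rD_iu\|^2\leq C\big(\|r(H+z)u\|_\M^2+s^3\|ru\|_{\omega_0}^2\big)
\end{equation}
for every admissible mesh, every $u:\M\to\mathbb C$, and all $s$ and $z\in\mathbb C$ with
\[
s\geq s_0,\qquad sh\leq\varepsilon_0,\qquad\re z\geq-\varepsilon_0s^2.
\]
\end{theorem}

\subsection{The fully discrete estimate and observability}
Put $t_n:=n\dt$ and $\mathcal Pq^n:=(q^n-q^{n+1})/\dt+Hq^n$.

\begin{corollary}\label{cor:parabolic}
In the setting of Theorem \ref{thm:carleman}, there are $\varepsilon_1\in(0,1/2)$ and $C>0$ such that the following holds. Let $s\geq s_0$ and $s^2(h^2+\dt)\leq\varepsilon_1$. Let $\theta\in C^2(\R;\R)$ satisfy $|\theta'|\leq\varepsilon_1s^2$ and $|\theta''|\leq\varepsilon_1s^3$. Then every finitely supported sequence $(q^n)_{n\in\Z}$ of functions on $\M$ satisfies
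\[
\sum_ne^{2\theta(t_n)}\Big(s^3\|rq^n\|^2+s\sum_i\|rD_iq^n\|^2\Big)\leq C\sum_ne^{2\theta(t_n)}\big(\|r\mathcal Pq^n\|_\M^2+s^3\|rq^n\|_{\omega_0}^2\big).
\]
\end{corollary}

\begin{proof}
Take $\varepsilon_1\leq\min\{\varepsilon_0/2,\varepsilon_0^2\}$. Set $w^n:=e^{\theta(t_n)}q^n$ and
\[
\mathcal P_\sigma w^n:=\frac{w^n-\sigma w^{n+1}}{\dt}+Hw^n,\qquad\sigma_n:=e^{\theta(t_n)-\theta(t_{n+1})}.
\]
Then $e^{\theta(t_n)}\mathcal Pq^n=\mathcal P_{\sigma_n}w^n$, and
\[
0<\sigma_n\leq1+2\varepsilon_1s^2\dt\leq2,\qquad|\sigma_{n+1}-\sigma_n|\leq2\varepsilon_1s^3\dt^2.
\]
For a constant $\sigma\in(0,1+2\varepsilon_1s^2\dt]$, Fourier series in $n$ turn $\mathcal P_\sigma$ into $H+z$, where $z=(1-\sigma e^{i\xi})/\dt$ and $\re z\geq-\varepsilon_0s^2$. Thus \eqref{eq:carleman}, summed over $n$, holds for sequences with $\mathcal P_\sigma$ in place of $H+z$.

To freeze $\sigma_n$, take a real $\eta\in C_c^\infty(-1,1)$ with $\sum_{k\in\Z}\eta(\cdot-k)^2=1$. Let $\tau:=(\varepsilon_1s^3)^{-1/2}$ and $\eta_k^n:=\eta(t_n/\tau-k)$. For each $k$ with $\eta_k\not\equiv0$, let $\sigma^{(k)}$ be the value of $\sigma_n$ at some index where $\eta_k^n\neq0$. Then
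\[
\mathcal P_{\sigma^{(k)}}(\eta_kw)^n=\eta_k^n\mathcal P_{\sigma_n}w^n+\frac{(\sigma_n-\sigma^{(k)})\eta_k^n+\sigma^{(k)}(\eta_k^n-\eta_k^{n+1})}{\dt}\,w^{n+1}.
\]
For each $n$, the sum over $k$ of the squares of the last coefficient is at most $C(\varepsilon_1^2s^6\tau^2+\tau^{-2})=2C\varepsilon_1s^3$. Apply the estimate for constant $\sigma$ to each $\eta_kw$ and sum over $k$. The error is absorbed if $\varepsilon_1$ is small.
\end{proof}

The adjoint of \eqref{eq:controlled} is
\begin{equation}\label{eq:adjoint}
\mathcal Pq^n+a^nq^n=0\quad\text{on }\M,\qquad1\leq n\leq N,
\end{equation}
with $q^{N+1}$ given.

\begin{theorem}\label{thm:obs}
Assume \eqref{eq:H}. For suitable $c,C>0$ in \eqref{eq:small} and \eqref{eq:constants}, every solution of \eqref{eq:adjoint} on an admissible mesh satisfies, under \eqref{eq:small},
\begin{equation}\label{eq:obs}
\|q^1\|^2\leq C_{\rm obs}\Big(\dt\sum_{n=1}^N\|q^n\|_\omega^2+\phi\,\|q^{N+1}\|^2\Big).
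\end{equation}
\end{theorem}

\begin{proof}
Choose $\omega_0\Subset\omega$ and $\psi$ as in Lemma \ref{lem:psi}. Let $K$ be a large constant. Consider $1\leq n<n'\leq N+1$, put $\vartheta:=t_{n'}-t_n$, and suppose that
\begin{equation}\label{eq:range}
s\geq K(1+\|a\|_\infty^{2/3}),\qquad s\vartheta\geq K,\qquad s^2(h^2+\dt)\leq\varepsilon_1.
\end{equation}
For large $K$ we have $\dt\leq1/s\leq\vartheta/8$ and $\dt\|a\|_\infty\leq1/2$. Since $H\geq0$,
\begin{equation}\label{eq:energy}
\|q^j\|\leq(1-\dt\|a\|_\infty)^{-1}\|q^{j+1}\|\leq e^{2\dt\|a\|_\infty}\|q^{j+1}\|.
\end{equation}
Let $t_*:=(t_n+t_{n'})/2$ and $\theta(t):=-\varepsilon_1s\sqrt{1+s^2(t-t_*)^2}$. This weight is allowed in Corollary \ref{cor:parabolic}. Let $\chi$ be the piecewise linear cutoff equal to $1$ for $|t-t_*|\leq\vartheta/4$ and to $0$ for $|t-t_*|\geq\vartheta/2$. With $\chi^j:=\chi(t_j)$,
\[
\mathcal P(\chi q)^j=-a^j\chi^jq^j+\frac{\chi^j-\chi^{j+1}}{\dt}\,q^{j+1}.
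\]
Apply the corollary to $\chi q$. The potential is absorbed, since $\|a\|_\infty^2\leq K^{-3}s^3$. The second term has a coefficient bounded by $4/\vartheta$, and it occurs only where $|t_j-t_*|\geq\vartheta/8$, hence where $\theta(t_j)\leq-\varepsilon_1s^2\vartheta/8$. There are at least $1/(s\dt)$ indices with $|t_j-t_*|\leq1/s$, and for these $\chi^j=1$ and $\theta(t_j)\geq-2\varepsilon_1s$. Therefore
\[
\min_{|t_j-t_*|\leq1/s}\|q^j\|^2\leq e^{C_1s}\Big(\dt\sum_{n\leq j<n'}\|q^j\|_\omega^2+e^{-\varepsilon_1s^2\vartheta/4}\max_{n\leq j\leq n'}\|q^j\|^2\Big),
\]
with $C_1$ independent of $K$. Using \eqref{eq:energy} and $64\|a\|_\infty\leq\varepsilon_1s^2$, we obtain
\begin{equation}\label{eq:step}
e^{-C_1s}\|q^n\|^2\leq e^{4T\|a\|_\infty}\dt\sum_{n\leq j<n'}\|q^j\|_\omega^2+e^{-\varepsilon_1s^2\vartheta/8}\|q^{n'}\|^2.
\end{equation}

We now use a finite version of the telescoping argument of \cite{M}. Fix $K\geq16C_1/\varepsilon_1$ and put
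\[
s^{(k)}:=2^{k+3}K\big(1+T^{-1}+\|a\|_\infty^{2/3}\big),\qquad k\geq0.
\]
Let $J$ be the largest index with $(s^{(J)})^2(h^2+\dt)\leq\varepsilon_1$. It exists by \eqref{eq:small}. Divide $[t_1,t_{N+1}]$ at grid points into consecutive intervals of lengths $\vartheta_0,\dots,\vartheta_J$, with $K\leq s^{(k)}\vartheta_k\leq2K$ for $k<J$. The first $J$ lengths add up to at most $T/2$, so $\vartheta_J\geq T/2$. Conditions \eqref{eq:range} hold on the $k$th interval with $s=s^{(k)}$. For $k<J$ we have $\varepsilon_1(s^{(k)})^2\vartheta_k/8\geq C_1s^{(k+1)}$, so the inequalities \eqref{eq:step} telescope to
\[
e^{-C_1s^{(0)}}\|q^1\|^2\leq e^{4T\|a\|_\infty}\dt\sum_{n=1}^N\|q^n\|_\omega^2+e^{-\varepsilon_1(s^{(J)})^2T/16}\|q^{N+1}\|^2.
\]
Since $4(s^{(J)})^2(h^2+\dt)>\varepsilon_1$, this proves \eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
We may work with real functions. Solutions of \eqref{eq:controlled} and \eqref{eq:adjoint} satisfy
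\[
\langle y^N,q^{N+1}\rangle=\langle y^0,q^1\rangle+\dt\sum_{n=1}^N\langle1_\omega f^n,q^n\rangle.
\]
By \eqref{eq:obs} and the Riesz representation theorem, there are $f$ and $w$ with $\dt\sum_n\|f^n\|_\omega^2+\|w\|^2\leq C_{\rm obs}\|y^0\|^2$ such that
\[
-\langle y^0,q^1\rangle=\dt\sum_{n=1}^N\langle1_\omega f^n,q^n\rangle+\sqrt\phi\,\langle w,q^{N+1}\rangle
\]
for every solution of \eqref{eq:adjoint}. With this control, $y^N=-\sqrt\phi\,w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral}}
We add an elliptic variable, as in \cite{LR,JL}, and discretize it with the same step. Choose an open cube $\omega_1\Subset\omega$ and set
\[
\widetilde\Omega:=\big(\Omega\times(0,1)\big)\cup\big(\omega_1\times(-1,0]\big),\qquad\widetilde\Gamma:=\operatorname{Diag}(\Gamma,1).
\]
Denote the last variable by $y$. The set $\widetilde\Omega$ is a Lipschitz domain. It satisfies \eqref{eq:H}, because its boundary consists of $\partial\Omega\times[0,1]$ and finitely many flat pieces. The nodes of $\M\times(0,1)$ and of $\omega_1\times(-1,0]$ form an admissible mesh $\widetilde\M$, with coefficient $\beta(x)$ for $y>0$ and $0$ for $y\leq0$. Let $\widetilde H$ be the corresponding operator.

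Take the function produced for $\widetilde\Omega$ in the first part of the proof of Lemma \ref{lem:psi}. Subtract a large multiple of a smooth function of $y$ that vanishes for $y\leq1/4$ and has positive derivative for $y>1/4$. The boundary condition in \eqref{eq:psi} is preserved. On the closure of $\widetilde\Omega$, the new function has no critical point with $y\geq1/2$, and its minimum over $\{y\leq1/2\}$ exceeds its maximum over $\{y\geq3/4\}$. After a small perturbation, move its critical points within $\widetilde\Omega\cap\{y<1/2\}$ into a ball $\widetilde\omega_0\Subset\omega_1\times(-1,0)$. We obtain a weight $\varphi$ for Theorem \ref{thm:carleman} and constants $\varphi_3\geq\varphi_1>\varphi_2>0$ such that, on $\widetilde\M$ and for small $h$,
\[
\varphi\leq\varphi_3,\qquad\varphi\geq\varphi_1\ \text{ if }y\leq1/2,\qquad\varphi\leq\varphi_2\ \text{ if }y\geq3/4.
\]

Write $u=\sum_ju_j$, where the $u_j$ are orthogonal and $Hu_j=\mu_ju_j$, with $0<\mu_j\leq\mu$. Define $\xi_j\in(0,\sqrt\mu]$ by $2\sinh(h\xi_j/2)=h\sqrt{\mu_j}$, and put
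\[
U(y):=\sum_j\frac{h\sinh(\xi_jy_+)}{\sinh(\xi_jh)}\,u_j,\qquad y\in h\Z,\quad y_+:=\max\{y,0\}.
\]
Then $U(h)=hu$ and $D_y^2U=HU$ for $y>0$. For $0<y\leq1$ we have $\|U(y)\|\geq y\|u\|$, and both $U$ and $D_yU$ are bounded in norm by $e^{\sqrt\mu}\|u\|$.

Choose smooth cutoffs as follows: $\zeta\in C_c^\infty(\omega)$ equals $1$ on $\omega_1$; $\chi_0$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$; and $\chi_1$ equals $1$ on $(-\infty,4/5]$ and $0$ on $[9/10,\infty)$. For $0<t<1/4$ let
\[
\widetilde U:=\chi_1(y)U-\chi_0(y/t)\,y_+\,\zeta u.
\]
This function is supported in $\widetilde\M$ and vanishes on $\widetilde\omega_0$. On $\widetilde\M$, including the nodes with $y=0$,
\[
-\widetilde H\widetilde U=[D_y^2,\chi_1]U+D_y^2\big((1-\chi_0(y/t))y_+\big)\zeta u+\chi_0(y/t)\,y_+\,H(\zeta u).
\]
The first term is supported in $\{y\geq3/4\}$ and has norm at most $Ce^{\sqrt\mu}\|u\|$. The second has norm at most $Ct^{-1/2}\|u\|_\omega$. Indeed, by Jensen's inequality, the discrete norm of the second difference of a smooth function of one variable is at most the $L^2$ norm of its second derivative. The third has norm at most $Ct^{3/2}(1+\mu)\|u\|$. Theorem \ref{thm:carleman} in dimension $d+1$, with $z=0$ and with the left side restricted to $1/4\leq y\leq1/2$, now gives
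\[
e^{s\varphi_1}\|u\|\leq Ce^{s\varphi_2+\sqrt\mu}\|u\|+Ce^{s\varphi_3}\big(t^{-1/2}\|u\|_\omega+t^{3/2}(1+\mu)\|u\|\big).
\]
Take $s=K(1+\sqrt\mu)$ and $t=e^{-s\varphi_3}$. For a large fixed $K$, both multiples of $\|u\|$ on the right are absorbed. The condition $sh\leq\varepsilon_0$ holds if $h_0$ and $\varepsilon$ are small. This proves \eqref{eq:spectral}.\qed

\section{Concluding remarks and perspectives}\label{sec:remarks}
The only geometric input of Theorem \ref{thm:carleman} is \eqref{eq:psi}, the strict form of the sign condition used for the boundary term in the continuous proof. In particular, Theorem \ref{thm:control} holds on every bounded Lipschitz domain that carries such a weight with $\omega_0\Subset\omega$. We make no claim for Lipschitz domains without one.

The boundary treatment enters through the support of the residual and the sign in \eqref{eq:sign}. Neumann conditions, the dynamic conditions of \cite{LMPZ}, and closures with off-diagonal corrections are not covered. The optimality in Remark \ref{rem:sharp} concerns $\dt\leq h^2$ and the whole class of domains. A particular staircase may have better controllability properties.

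\section{Proof of the Carleman estimate}\label{sec:proof}
\subsection*{Outline of the proof}
\begin{enumerate}
\item We write the conjugated equation on the whole lattice. The boundary condition becomes a source $g$ supported in $\Sigma$.
\item The cross-product of the two parts $\cS v$ and $\cA v$ of the conjugated operator is then computed without boundary terms.
\item The term containing $g$ is localized to balls of radius comparable to $1/s$ and estimated by Proposition \ref{prop:rellich}. The resulting error carries a factor $sh$ and is confined to a layer of width $O(1/s)$.
\item Since $\cA$ is a transport operator transversal to $\partial\Omega$, the term $\|\cA v\|^2$ controls $s^4|v|^2$ in this layer. This is one power of $s$ better than the interior estimate, and it absorbs the error for small $sh$.
\end{enumerate}

\subsection{Conjugated operator}
Let $v:=ru$ and $F:=-r(H+z)u$, both extended by zero. Define on $h\Z^d$
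\[
g:=r\cL(\rho v)-zv-F.
\]
Then $g=\beta v$ on $\M$. Outside $\M$, the function $g$ can be nonzero only at neighbors of $\M$. By \eqref{eq:mesh},
\begin{equation}\label{eq:g}
\operatorname{supp}g\subset\Sigma,\qquad g\overline v\geq0\ \text{ at every node}.
\end{equation}
For a constant $K\geq1$, set
\[
m:=-s\lambda\varphi(\lambda Q+K),\qquad\cS:=S-\re z,\qquad\cA:=-B-i\im z+m.
\]
Lemma \ref{lem:conj} gives $\cS v+\cA v-g=F-Rv+mv$. Take the inner product with $2\cA v$. Since $m\leq0$, \eqref{eq:g} implies $-\re\langle g,\cA v\rangle\geq\re\langle g,Bv\rangle$. Hence
\begin{equation}\label{eq:main}
2\re\langle\cS v,\cA v\rangle+\|\cA v\|^2+2\re\langle g,Bv\rangle\leq2\|F\|^2+Cs^2\|v\|^2.
\end{equation}
Write
\[
\mathcal J(v):=s^3\|v\|^2+s\|[v]_1\|^2,\qquad\mathcal N(v):=\mathcal J(v)+h\|[v]_2\|^2.
\]
The following estimate is proved in Section \ref{sec:cross}.

\begin{proposition}\label{prop:cross}
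There are $K,\lambda\geq1$ and $c,C>0$ with the following property. For each $C_*>0$ there is $C'>0$ such that, if $|z|\leq C_*s^2$, $sh\leq1$ and $v$ is supported in $\M$, then
\[
2\re\langle\cS v,\cA v\rangle\geq c\mathcal J(v)-Cs^3\|v\|_{\omega_0}^2-Cs\max\{-\re z,0\}\|v\|^2-C'\epsilon^{1/2}\mathcal N(v).
\]
\end{proposition}

We fix these values of $K$ and $\lambda$. The number $\epsilon=sh+s^{-1}$ can be made as small as we wish by the choice of $s_0$ and $\varepsilon_0\leq1$. Since $\|rD_iu\|\leq C(\|D_iv\|+s\|v\|)$, it suffices to prove
\begin{equation}\label{eq:goal}
\mathcal J(v)\leq C\big(\|F\|^2+s^3\|v\|_{\omega_0}^2\big).
\end{equation}

We first dispose of large $|z|$. By \eqref{eq:rough},
\[
\big|\langle Hv,v\rangle+z\|v\|^2\big|\leq\|F\|\,\|v\|+C\big(s\|[v]_1\|\,\|v\|+s^2\|v\|^2\big).
\]
As $\re z\geq-s^2$, the left side is at least $\frac12(\langle Hv,v\rangle+|z|\,\|v\|^2)-2s^2\|v\|^2$. Also $\langle Hv,v\rangle\geq c\|[v]_1\|^2$. If $|z|\geq C_*s^2$ with $C_*$ large, we get $\|[v]_1\|^2+s^2\|v\|^2\leq C\|F\|\,\|v\|$, which implies \eqref{eq:goal}.

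From now on $|z|\leq C_*s^2$. Then \eqref{eq:rough} gives the pointwise bound
\begin{equation}\label{eq:Lv}
|\cL v-g-F|\leq C\big(s[v]_1+s^2[v]_0\big).
\end{equation}

\subsection{Estimates in the boundary layer}
The field $X=\Gamma\nabla\psi$ satisfies \eqref{eq:transversal}. Let $\zeta\geq0$ be a smooth function of integral one, supported in $B(0,2)$ and positive on $\overline{B(0,1)}$. Put
\[
\dd_s:=\dd*\big(s^d\zeta(s\,\cdot)\big),\qquad W:=e^{-s\dd_s}.
\]
We have $|\dd_s-\dd|\leq2/s$, $|\nabla\dd_s|\leq1$ and $|\nabla^2\dd_s|\leq Cs$. Thus $0<W\leq1$ and $|\nabla^kW|\leq Cs^kW$ for $k=1,2$. The function $W$ varies by a bounded factor over distances $O(1/s)$, and it is bounded below within distance $O(1/s)$ of $\partial\Omega$. Moreover,
\begin{equation}\label{eq:mono}
X(x)\cdot\nabla\dd_s(x)\geq c\qquad\text{if }x\in\M\text{ and }\dd(x)\leq\ell/2.
\end{equation}
Indeed, Lemma \ref{lem:cone} with $p=x$ gives $X(x)\cdot\nabla\dd\geq\ell$ a.e. in $\Omega\cap B(x,2/s)$, while $\nabla\dd=0$ a.e. outside $\Omega$. Since $\dist(x,\Omega)\leq\kappa h\leq1/(2s)$, the interior cone property shows that $\Omega$ fills a fixed proportion of $B(x,1/s)$.

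Define
\[
E_0:=s^2\|Wv\|,\quad E_1:=s\|W[v]_1\|,\quad E:=\|W[v]_2\|+E_1+E_0,\quad Y:=\|F\|+\|\cA v\|+\|v\|.
\]

\begin{lemma}\label{lem:layer}
For small $\epsilon$,
\[
E_1^2\leq CE_0E,\qquad E\leq C(\|g\|+Y),\qquad E_0\leq C(\epsilon\|g\|+Y).
\]
\end{lemma}

\begin{proof}
Summation by parts gives $\int W^2|D_iv|^2=-\int D_i(W^2D_iv)\,\overline v\leq C\|Wv\|E$, which is the first inequality. Apply \eqref{eq:H2} to $Wv$. By the product rule and \eqref{eq:Lv},
\[
E\leq C(\|F\|+\|g\|+E_1+E_0).
\]
The first inequality allows us to absorb $E_1$, so that
\begin{equation}\label{eq:E}
E\leq C(\|F\|+\|g\|+E_0).
\end{equation}

To estimate $E_0$, we pair $\cA v$ with $W^2v$. The term containing $\im z$ has zero real part. By Lemma \ref{lem:coeff} and the bounds on $\dd_s$,
\[
D_j(W^2b_j)(x+\tfrac h2e_j)=W^2(x)\big(-2s^2\lambda\varphi X_j\partial_j\dd_s+s^2\cO_\lambda(\epsilon)\big)(x).
\]
Using \eqref{eq:sum}, $|v(x+he_j)-v(x)|\leq h[v]_1(x)$ and $|m|\leq C\epsilon s^2$, we find
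\[
\Big|2\re\langle\cA v,W^2v\rangle+4s^2\lambda\int\varphi W^2(X\cdot\nabla\dd_s)|v|^2\Big|\leq C\epsilon\|Wv\|E.
\]
On the part of $\M$ where $\dd\leq\ell/2$ we use \eqref{eq:mono}. On the rest, $W\leq Ce^{-s\ell/2}$. It follows that
\[
cs^2\|Wv\|^2\leq C\|Wv\|\big(\|\cA v\|+\epsilon E+s^2e^{-s\ell/2}\|v\|\big).
\]
Hence $E_0\leq C(Y+\epsilon E)$. Combined with \eqref{eq:E}, this proves the last two inequalities.
\end{proof}

\subsection{The boundary term}
\begin{proposition}\label{prop:boundary}
For small $\epsilon$,
\[
\re\langle g,Bv\rangle\geq sh\big(c\|g\|^2-CY^2\big).
\]
\end{proposition}

\begin{proof}
Take a real $\eta\in C_c^\infty(\R^d)$ such that the functions $\eta_p(x):=\eta(s(x-p))$, $p\in s^{-1}\Z^d$, satisfy $\sum_p\eta_p^2=1$. We retain only the $p$ for which the support of $\eta_p$ meets $\Sigma$. These points lie within distance $C/s$ of $\partial\Omega$. The balls $B(p,C/s)$ have bounded overlap, and $W\geq c$ on them. Put
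\[
w_p:=\eta_pv,\qquad g_p:=\eta_pg.
\]
Then $\sum_p\|g_p\|^2=\|g\|^2$ and $\langle g,Bv\rangle=\sum_p\langle g_p,\eta_pBv\rangle$. By \eqref{eq:g}, each pair $(w_p,g_p)$ satisfies the hypotheses of Proposition \ref{prop:rellich}.

On the support of $\eta_p$ we have $b_j=s\lambda\varphi(p)X_j(p)+s\cO_\lambda(\epsilon)$. Therefore
\[
\big|\eta_pBv-2s\lambda\varphi(p)X(p)\cdot\delta w_p\big|\leq C\big(\epsilon s[v]_1+s^2[v]_0\big).
\]
This error is paired with $g_p$, so only its values on $\Sigma$ matter. By \eqref{eq:trace}, the right side has norm at most $C\epsilon shE$ on $\Sigma$. Proposition \ref{prop:rellich} thus yields
\begin{equation}\label{eq:local}
\re\langle g,Bv\rangle\geq sh\Big(c\|g\|^2-C\sum_p\|\cL^pw_p-g_p\|^2-C\epsilon\|g\|E\Big).
\end{equation}

The function $\cL^pw_p-g_p$ is supported in $B(p,C/s)$, and
\[
\cL^pw_p-g_p=[\cL^p,\eta_p]v+\eta_p(\cL^p-\cL)v+\eta_p(\cL v-g).
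\]
Since the $\gamma_i$ are Lipschitz, \eqref{eq:Lv} bounds its modulus by $C(|F|+s^{-1}[v]_2+s[v]_1+s^2[v]_0)$. Consequently
\[
\sum_p\|\cL^pw_p-g_p\|^2\leq C\big(\|F\|^2+\epsilon^2E^2+E_1^2+E_0^2\big).
\]
By Lemma \ref{lem:layer}, this quantity and $\epsilon\|g\|E$ are both at most $C(\epsilon\|g\|^2+\|g\|Y+Y^2)$. The result follows from \eqref{eq:local} and Young's inequality.
\end{proof}

\subsection{Conclusion}
By \eqref{eq:H2} and \eqref{eq:Lv}, and since $sh\leq1\leq s$,
\[
\mathcal N(v)\leq C\big(\mathcal J(v)+sh\|g\|^2+\|F\|^2\big).
\]
Insert this bound and Propositions \ref{prop:cross} and \ref{prop:boundary} into \eqref{eq:main}. Recalling that $\re z\geq-\varepsilon_0s^2$, we obtain
\begin{align*}
\mathcal J(v)+\|\cA v\|^2+sh\|g\|^2\leq{}&C\big(\|F\|^2+s^3\|v\|_{\omega_0}^2\big)\\
&+C(\epsilon^{1/2}+\varepsilon_0)\big(\mathcal J(v)+\|\cA v\|^2+sh\|g\|^2\big).
\end{align*}
For $s_0$ large and $\varepsilon_0$ small, the last term is absorbed. This proves \eqref{eq:goal} and Theorem \ref{thm:carleman}.\qed

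\section{Estimate for the cross-product}\label{sec:cross}
We prove Proposition \ref{prop:cross}. The computation follows the usual pattern of \cite{FI,BHLR,P}, with the parameter $z$ added. Since $\cS$ is symmetric, the term $-i\im z$ in $\cA$ does not contribute, and
\[
2\re\langle\cS v,\cA v\rangle=I_1+I_2+I_3,
\]
where
\[
I_1:=-2\sum_i\re\langle D_i(\alpha_iD_iv),Bv\rangle,\quad I_2:=-2\re\langle(V-\re z)v,Bv\rangle,\quad I_3:=2\re\langle\cS v,mv\rangle.
\]
We write $|\delta v|^2:=\sum_i|\delta_iv|^2$ and $|\delta v|_\Gamma^2:=\sum_i\gamma_i|\delta_iv|^2$. The symbol $\mathcal R$ denotes any quantity bounded by $C'\epsilon^{1/2}\mathcal N(v)$, where $C'$ may depend on $K,\lambda,C_*$. The bounds $\cO(1)$ do not depend on these three parameters. The quantities
\[
\epsilon\mathcal J(v),\qquad sh\|[v]_1\|\,\|[v]_2\|,\qquad s^3h\|v\|\,\|[v]_1\|,\qquad s\|v\|\,\|[v]_1\|
\]
are all of type $\mathcal R$. In a quadratic expression in first differences with coefficient $\cO_\lambda(s)$, we may therefore replace each shifted or averaged difference in the direction $e_i$ by $\delta_iv$ at a neighboring node. In a quadratic expression in $v$ with coefficient $\cO_\lambda(s^3)$, we may likewise disregard shifts by one node.

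\subsection{Estimate of $I_1$}
Summation by parts and the product rule give
\[
I_1=4\sum_{i,j}\re\langle\alpha_i(D_ib_j)D_iv,A_i\delta_jv\rangle+4\sum_{i,j}\re\langle\alpha_i(A_ib_j)D_iv,\delta_jD_iv\rangle.
\]
In the second sum we apply \eqref{eq:sum} with $w=D_iv$. By Lemma \ref{lem:coeff},
\begin{align*}
\alpha_iD_ib_j&=s\lambda^2\varphi X_iX_j+s\lambda\varphi\cO(1)+s\cO_\lambda(\epsilon),\\
D_j(\alpha_iA_ib_j)&=s\lambda^2\varphi\gamma_iX_j\partial_j\psi+s\lambda\varphi\cO(1)+s\cO_\lambda(\epsilon).
\end{align*}
Hence
\begin{equation}\label{eq:I1}
I_1=\int s\lambda^2\varphi\big(4|X\cdot\delta v|^2-2Q|\delta v|_\Gamma^2\big)+\int s\lambda\varphi\,\cO(1)|\delta v|^2+\mathcal R.
\end{equation}

\subsection{Estimate of $I_2$}
By \eqref{eq:sum},
\[
I_2=2\sum_j\int D_j\big((V-\re z)b_j\big)(x+\tfrac h2e_j)\,\re\big(v(x+he_j)\overline{v(x)}\big).
\]
Lemma \ref{lem:coeff} gives
\[
D_j(Vb_j)=3s^3\lambda^4\varphi^3QX_j\partial_j\psi+s^3\lambda^3\varphi^3\cO(1)+s^3\cO_\lambda(\epsilon).
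\]
Since $|z|\leq C_*s^2$, we obtain
\begin{equation}\label{eq:I2}
I_2=\int s^3\lambda^3\varphi^3\big(6\lambda Q^2+\cO(1)\big)|v|^2-\re z\int s\lambda\varphi\big(2\lambda Q+\cO(1)\big)|v|^2+\mathcal R.
\end{equation}

\subsection{Estimate of $I_3$}
We have
\[
I_3=-2\sum_i\re\langle\alpha_iD_iv,A_im\,D_iv+D_im\,A_iv\rangle+2\int m(V-\re z)|v|^2.
\]
As $|D_im|\leq C's$, the term containing $D_im$ is of type $\mathcal R$. Therefore
\begin{equation}\label{eq:I3}
I_3=\int2s\lambda\varphi(\lambda Q+K)\big(|\delta v|_\Gamma^2-s^2\lambda^2\varphi^2Q|v|^2+\re z\,|v|^2\big)+\mathcal R.
\end{equation}

\subsection{Choice of the parameters}
Add \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3}, and drop the nonnegative term containing $|X\cdot\delta v|^2$. This gives
\begin{align*}
2\re\langle\cS v,\cA v\rangle\geq{}&\int s\lambda\varphi\big(2Kc_0^{-1}+\cO(1)\big)|\delta v|^2+\re z\int s\lambda\varphi\big(2K+\cO(1)\big)|v|^2\\
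&+\int s^3\lambda^3\varphi^3\big(4\lambda Q^2-2KQ+\cO(1)\big)|v|^2+\mathcal R.
\end{align*}
Choose $K$ so that the first two parentheses are at least $1$. By \eqref{eq:psi}, $Q\geq c>0$ on $\M\setminus\omega_0$ for small $h$. We may then choose $\lambda$ so that the third parenthesis is at least $1$ on that set. On $\omega_0$ it is bounded below. Finally, $s\|[v]_1\|^2\leq Cs\|\delta v\|^2+Csh^2\|[v]_2\|^2$, and the last term is of type $\mathcal R$. Proposition \ref{prop:cross} follows.\qed

\end{document}
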